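\documentclass[11pt,reqno]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathpazo}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}

\newcommand{\NN}{\mathbb N}
\newcommand{\RR}{\mathbb R}
\newcommand{\nnn}{{n\in\mathbb N}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\weakly}{\rightharpoonup}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\innp}[1]{\langle#1\rangle}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\renewcommand{\labelenumi}{\textup{(\roman{enumi})}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{A midpoint proof of shadow convergence\\
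for the Douglas--Rachford algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
If the distance between two closed convex sets is attained, then the
shadows of the Douglas--Rachford iterates converge weakly, even when the
sets are disjoint. Bauschke, Dao and Moursi proved this when one of the
sets is affine, and Bauschke and Moursi proved it in general. We give a
short self-contained proof of the general statement. After the drift is
removed, an iterate and its two reflections form a triangle, the shadow
is the midpoint of one side, and a single chain of inequalities controls
all three vertices. The results for affine sets and for Spingarn's method
follow in a few lines.
\end{abstract}

\section{Introduction}

In this note, $X$ denotes a real Hilbert space, $\innp{\cdot,\cdot}$ its
inner product and $\norm{\cdot}$ its norm. We fix
\begin{equation}
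\boxed{\text{two nonempty closed convex sets $A,B\subseteq X$, which may be disjoint.}}
\end{equation}
A \emph{best approximation pair} is a pair in $A\times B$ that realizes
the distance between the two sets. For a nonempty closed convex set $C$,
write $P_C$ for its projector and $R_C:=2P_C-\Id$ for its reflector. The
Douglas--Rachford algorithm (DRA) \cite{LM79} iterates the operator
\begin{equation}
\boxed{T:=\tfrac12(\Id+R_BR_A)}
\end{equation}
from a point $x\in X$, and its output is the \emph{shadow sequence}
$(P_AT^nx)_\nnn$. When the sets intersect, the shadows converge weakly to
a common point, by a theorem of Svaiter \cite{Sva11}.

Suppose only that a best approximation pair exists. Bauschke, Combettes
and Luke \cite{BCL04} proved that the shadows are then bounded and that
each weak cluster point is the first entry of such a pair. Bauschke, Dao
and Moursi \cite[Theorems~2.3 and~2.5]{BDM} obtained weak convergence of
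the whole sequence when $A$ or $B$ is affine.\footnote{Results in
\cite{BDM}, \cite{BM17} and \cite{BM20} are cited by their numbers in the
arXiv versions.} They combine several results of \cite{BCL04} with a
Fej\'er monotonicity lemma for subspaces and, when $B$ is affine, with a
result on interchanging the two sets \cite{BMorder}. Bauschke and Moursi
\cite[Theorem~5.5]{BM17} then dispensed with the affine hypothesis. Their
proof, the simplest one known to us in that generality, again starts from
\cite{BCL04}; it adds a summability estimate and a Fej\'er monotonicity
principle for pairs of sequences. For extensions to convex functions see
\cite{BM20,BM24}, and for a recent account of the history see \cite{CLT}.

\emph{Our aim is to prove these convergence theorems directly from the
projection theorem, using no earlier result on the DRA, on fixed point
iterations, or on Fej\'er monotone sequences.}
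The theorems are known, and our contribution is the proof. The usual
obstacle is that $T^nx$ escapes to infinity when the sets are disjoint,
while $P_A$ need be neither affine nor weakly continuous. We avoid it by
regarding $P_AT^nx$ as the midpoint of $T^nx$ and $R_AT^nx$. These two
points drift in opposite directions, so the drift cancels; and taking
midpoints is a linear operation whatever the set $A$ may be.

\section{Main results}

We need only the following textbook facts \cite[Chapters~2--4]{BC}. If
$C\subseteq X$ is nonempty, closed and convex, if $y\in X$ and if
$p\in C$, then
\begin{equation}
\label{e:proj}
p=P_Cy\quad\Leftrightarrow\quad(\forall c\in C)\ \innp{c-p,y-p}\le0.
\end{equation}
Adding two such inequalities shows that $R_C$ is nonexpansive:
$\norm{R_Cy-R_Cz}\le\norm{y-z}$. The set $C$ is weakly closed, and if it
is an affine subspace, then $P_C$ is affine and weakly continuous.
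Finally, a bounded sequence has a weak cluster point (the weak limit of a
subsequence), and it converges weakly if it has only one.

In this section a best approximation pair is assumed to exist. In other
words,
\begin{equation}
\label{e:gap}
\boxed{g:=P_{\overline{B-A}}\,0\in B-A,
\quad\text{so that}\quad E:=A\cap(B-g)\neq\varnothing.}
\end{equation}
The best approximation pairs are the pairs $(e,e+g)$ with $e\in E$. We
first compute the reflectors along the line through such a pair.

\begin{lemma}
\label{l:ray}
Let $e\in E$ and $t\ge0$. Then $R_A(e+tg)=e-tg$ and
$R_B(e-tg)=e+(t+2)g$.
\end{lemma}

\begin{proof}
Let $a\in A$ and $b\in B$. Both $e+g-a$ and $b-e$ belong to $B-A$, so
\eqref{e:proj}, applied to the projection that defines $g$, gives
\begin{equation}
\label{e:sep}
\innp{a-e,g}\le0\le\innp{b-(e+g),g}.
\end{equation}
By \eqref{e:proj} again, $P_A(e+tg)=e$ and $P_B(e-tg)=e+g$.
\end{proof}

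The next theorem is \cite[Theorem~5.5]{BM17}. Taking $A$ or $B$ affine
gives \cite[Theorem~2.3(i)]{BDM} and \cite[Theorem~2.5(i)]{BDM},
respectively.

\begin{theorem}[convergence of the shadows]
\label{t:main}
Let $x\in X$. Then there exists $\bar e\in E$ such that
$P_AT^nx\weakly\bar e$ and $P_BR_AT^nx\weakly\bar e+g$.
\end{theorem}

\begin{proof}
Write $x_n:=T^nx$, $a_n:=P_Ax_n$ and $b_n:=P_BR_Ax_n$. Consider the
triangle with vertices
\[
p_n:=x_n-ng,\qquad q_n:=R_Ax_n+ng,\qquad r_n:=R_BR_Ax_n-(n+2)g.
\]
By the definitions of $R_A$, $R_B$ and $T$, the midpoints of its sides
are
\begin{equation}
\label{e:mid}
\tfrac12(p_n+q_n)=a_n,\qquad
\tfrac12(q_n+r_n)=b_n-g,\qquad
\tfrac12(r_n+p_n)=p_{n+1}.
\end{equation}
For every $e\in E$ we have
\begin{equation}
\label{e:chain}
\boxed{2\norm{p_{n+1}-e}-\norm{p_n-e}
\le\norm{r_n-e}\le\norm{q_n-e}\le\norm{p_n-e}.}
\end{equation}
Indeed, the first inequality is the triangle inequality. For the other
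two, apply the nonexpansive maps $R_A$ and then $R_B$ to the points $x_n$
and $e+ng$, and use Lemma~\ref{l:ray}. Comparing the two ends of
\eqref{e:chain} shows that $\norm{p_n-e}$ decreases to a limit $\ell(e)$.
Both ends then tend to $\ell(e)$, and hence so do $\norm{q_n-e}$ and
$\norm{r_n-e}$.

In particular, $(a_n)_\nnn$ is bounded. By \eqref{e:mid} and the
parallelogram law,
\[
4\norm{b_n-g-a_n}^2=\norm{r_n-p_n}^2
=2\norm{r_n-e}^2+2\norm{p_n-e}^2-4\norm{p_{n+1}-e}^2\to0.
\]
As $A$ and $B-g$ are weakly closed, every weak cluster point of
$(a_n)_\nnn$ belongs to $E$.

Now let $e,f\in E$. Average the identity
$2\innp{y,e-f}=\norm{y-f}^2-\norm{y-e}^2+\norm{e}^2-\norm{f}^2$
over $y=p_n$ and $y=q_n$ to obtain
\begin{equation}
\label{e:lim}
2\innp{a_n,e-f}\to\ell(f)^2-\ell(e)^2+\norm{e}^2-\norm{f}^2.
\end{equation}
If $e$ and $f$ are weak cluster points of $(a_n)_\nnn$, then this limit
equals both $2\innp{e,e-f}$ and $2\innp{f,e-f}$, and so $e=f$. Therefore
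$a_n\weakly\bar e$ for some $\bar e\in E$, and $b_n\weakly\bar e+g$.
\end{proof}

Part (ii) of \cite[Theorem~2.3]{BDM} says that there is no corresponding
result for $(P_BT^nx)_\nnn$ when $A$ is affine: this sequence may be
bounded or unbounded. Both cases occur already on the real line.

\begin{example}
Let $X=\RR$ and $A=\{0\}$, and let $B$ be either $\{1\}$ or
$[1,+\infty)$. Then $g=1$ and $E=\{0\}$, and Lemma~\ref{l:ray} gives
$T^n0=n$. For $n\ge1$, the point $P_BT^n0$ equals $1$ in the first case
and $n$ in the second.
\end{example}

If $B$ is affine, then $P_B$ preserves midpoints. This yields the
remaining assertion, \cite[Theorem~2.5(ii)]{BDM}, without interchanging
the sets.

\begin{theorem}[the second shadow for affine $B$]
\label{t:B}
Let $B$ be a closed affine subspace, let $x\in X$, and let $\bar e$ be as
in Theorem~\ref{t:main}. Then $P_BT^nx\weakly\bar e+g\in(A+g)\cap B$.
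\end{theorem}

\begin{proof}
In the notation above, $x_n=2a_n-R_Ax_n$. Lemma~\ref{l:ray} with $t=0$
gives $P_B\bar e=\bar e+g$. Since $P_B$ is affine and weakly continuous,
$P_Bx_n=2P_Ba_n-b_n\weakly2(\bar e+g)-(\bar e+g)=\bar e+g$.
\end{proof}

The proof in \cite{BDM} rests on the identity $a_n=P_Ap_n$, which holds
when $A$ is affine. Its authors gave the following example to show that
their argument stops there. The identity $a_n=\frac12(p_n+q_n)$, which
replaces it here, has no such limitation.

\begin{example}[{see \cite[Example~2.6]{BDM}}]
Let $X=\RR$, $A=[1,2]$, $B=\{0\}$ and $x=4$, so that $g=-1$ and
$E=\{1\}$. For $n\ge2$ we have $x_n=2-n$ and $(p_n,q_n,r_n)=(2,0,2)$.
Thus $P_Ap_n=2\notin E$, whereas the midpoint of $p_n$ and $q_n$ is the
shadow $a_n=1$.
\end{example}

\begin{remark}[the limit]
The proof also locates the limit: $P_ET^nx\to\bar e$ in norm (compare
\cite[Theorem~5.1]{BM20}, where $A$ is a subspace). Indeed,
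\eqref{e:lim} with $e=\bar e$ says that
$\norm{f-\bar e}^2=\ell(f)^2-\ell(\bar e)^2$ for all $f\in E$. By
\eqref{e:sep}, $g$ is orthogonal to $E-E$, so $f_n:=P_Ex_n=P_Ep_n$. Hence
$\ell(f_n)\le\norm{p_n-f_n}\le\norm{p_n-\bar e}\to\ell(\bar e)$, and
$f_n\to\bar e$.
\end{remark}

\begin{remark}[relation to earlier proofs]
Several ingredients above are old, although all are proved here. The
content of Lemma~\ref{l:ray} and the monotonicity of $\norm{p_n-e}$ come
from \cite{BCL04}. The argument for $r_n-p_n\to0$ is the classical one for
averaged iterations, going back to Krasnosel'ski\u{\i} \cite{Kra55}. The
comparison of two cluster points is the standard proof of Opial's lemma
\cite{Opi67}. It also underlies \cite[Lemma~2.1]{BDM}, and it is isolated,
following Salzo, in \cite[Proposition~5.2]{BM26}. Moreover, the mean of
$\norm{p_n-e}^2$ and $\norm{q_n-e}^2$ is
$\norm{a_n-e}^2+\norm{p_n-a_n}^2$, which for $g=0$ is an instance of the
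squared primal--dual distance used by Svaiter \cite{Sva11}.

The step that we have not found elsewhere is to remove the drift from the
reflected points as well, and to trap them in \eqref{e:chain}. In
\cite{BM17}, the link between $a_n$ and $p_n$ is instead the relation
$\innp{a_n-e,p_n-a_n}\to0$, obtained by telescoping an identity for $T$
(Theorem~2.7 and Corollary~5.2 there). That relation is fed into a
Fej\'er monotonicity principle (Lemma~5.3 there), whose proof extracts
cluster points of both sequences and invokes an orthogonality result for
those of $(p_n)_\nnn$. Boundedness of the shadows and the location of
their cluster points are quoted separately, in both \cite{BDM} and
\cite{BM17}, from \cite[Theorem~3.13]{BCL04}, and both papers use the
description of the fixed points of $-g+T$ in \cite[Theorem~3.5]{BCL04}.
Here boundedness, location and uniqueness are all read off from
\eqref{e:mid} and \eqref{e:chain}.
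\end{remark}

\section{Spingarn's method}

We close by deriving the application given in \cite[Corollary~3.1]{BDM}.
Given nonempty closed convex sets $C_1,\dots,C_M\subseteq X$, the task is
to
\begin{equation}
\label{e:ls}
\boxed{\text{minimize}\quad\sum_{i=1}^Md_{C_i}^2(y)\quad\text{over }y\in X,}
\end{equation}
where $d_C$ is the distance to $C$. In the Hilbert space $\bX:=X^M$, let
$\bA:=\{(y,\dots,y)\mid y\in X\}$ and $\bB:=C_1\times\dots\times C_M$.
The projector $P_\bA$ averages the coordinates, and $P_\bB$ projects each
coordinate onto its own set. Put $\bT:=\frac12(\Id+R_\bB R_\bA)$ and
$\bg=(g_1,\dots,g_M):=P_{\overline{\bB-\bA}}\,0$.

\begin{corollary}
\label{c:ls}
Problem \eqref{e:ls} has a solution if and only if $\bg\in\bB-\bA$. In
that case, for every $\bx\in\bX$, the sequence $(P_\bA\bT^n\bx)_\nnn$
converges weakly to a point $(\bar y,\dots,\bar y)$ such that $\bar y$
solves \eqref{e:ls} and $\bar y\in\bigcap_{i=1}^M(C_i-g_i)$.
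\end{corollary}

\begin{proof}
For $\by=(y,\dots,y)\in\bA$, the objective in \eqref{e:ls} equals
$\norm{P_\bB\by-\by}^2$, and its infimum is $\norm{\bg}^2$. Since $\bg$ is
the only element of least norm in $\overline{\bB-\bA}$, the point $y$ is a
minimizer exactly when $\by+\bg\in\bB$, that is, when
$y\in\bigcap_{i}(C_i-g_i)$. This proves the first claim. For the second,
apply Theorem~\ref{t:main} to $\bA$ and $\bB$.
\end{proof}

\begin{remark}
As explained in \cite[Remark~3.2]{BDM}, this iteration is Spingarn's
method of partial inverses, and Corollary~\ref{c:ls} for halfspaces in a
finite-dimensional space is due to him \cite{Spi87}. In infinite
dimensions, the weak convergence in Theorem~\ref{t:main} cannot be
improved to norm convergence, even when $A$ is a closed linear subspace
that meets $B$; see the counterexample of B\`ui, Luo and Wang \cite{BLW}.
\end{remark}

\begin{thebibliography}{99}
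\small

\bibitem{BC}
H.H.\ Bauschke and P.L.\ Combettes,
\emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces},
second edition, Springer, 2017.

\bibitem{BCL04}
H.H.\ Bauschke, P.L.\ Combettes and D.R.\ Luke,
Finding best approximation pairs relative to two closed convex sets in
Hilbert spaces, \emph{J.\ Approx.\ Theory} 127 (2004), 178--192.

\bibitem{BDM}
H.H.\ Bauschke, M.N.\ Dao and W.M.\ Moursi,
The Douglas--Rachford algorithm in the affine-convex case,
\emph{Oper.\ Res.\ Lett.} 44 (2016), 379--382; arXiv:1505.06408.

\bibitem{BMorder}
H.H.\ Bauschke and W.M.\ Moursi,
On the order of the operators in the Douglas--Rachford algorithm,
\emph{Optim.\ Lett.} 10 (2016), 447--455.

\bibitem{BM17}
H.H.\ Bauschke and W.M.\ Moursi,
On the Douglas--Rachford algorithm,
\emph{Math.\ Program.} 164 (2017), 263--284; arXiv:1604.04603.

\bibitem{BM20}
H.H.\ Bauschke and W.M.\ Moursi,
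On the behaviour of the Douglas--Rachford algorithm for minimizing a
convex function subject to a linear constraint,
\emph{SIAM J.\ Optim.} 30 (2020), 2559--2576; arXiv:1908.05406.

\bibitem{BM24}
H.H.\ Bauschke and W.M.\ Moursi,
On the Douglas--Rachford algorithm for solving possibly inconsistent
optimization problems,
\emph{Math.\ Oper.\ Res.} 49 (2024), 58--77; arXiv:2106.11547.

\bibitem{BM26}
H.H.\ Bauschke and W.M.\ Moursi,
Understanding FISTA's weak convergence: a step-by-step introduction to
the 2025 milestone, arXiv:2601.15398, 2026.

\bibitem{BLW}
M.N.\ B\`ui, H.\ Luo and X.\ Wang,
The Douglas--Rachford algorithm for normal cones converges only weakly,
arXiv:2610.26147, 2026.

\bibitem{CLT}
R.\ Campoy, C.\ L\'opez-Pastor and D.\ Torregrosa-Bel\'en,
Graph splitting algorithms for inconsistent feasibility problems,
arXiv:2611.02825, 2026.

\bibitem{Kra55}
M.A.\ Krasnosel'ski\u{\i},
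Two remarks on the method of successive approximations,
\emph{Uspekhi Mat.\ Nauk} 10 (1955), 123--127.

\bibitem{LM79}
P.-L.\ Lions and B.\ Mercier,
Splitting algorithms for the sum of two nonlinear operators,
\emph{SIAM J.\ Numer.\ Anal.} 16 (1979), 964--979.

\bibitem{Opi67}
Z.\ Opial,
Weak convergence of the sequence of successive approximations for
nonexpansive mappings,
\emph{Bull.\ Amer.\ Math.\ Soc.} 73 (1967), 591--597.

\bibitem{Spi87}
J.E.\ Spingarn,
A projection method for least-squares solutions to overdetermined systems
of linear inequalities,
\emph{Linear Algebra Appl.} 86 (1987), 211--236.

\bibitem{Sva11}
B.F.\ Svaiter,
On weak convergence of the Douglas--Rachford method,
\emph{SIAM J.\ Control Optim.} 49 (2011), 280--287.

\end{thebibliography}

\end{document}
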